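# Stable set guarantees for the Lovász semidefinite program at every rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang proved that the Lovász semidefinite program of a graph $G$, restricted to matrices of rank at most two, has optimal value $\alpha(G)$, the stability number. We extend this theorem to a bound at every rank $r$, assuming only that the matrix entries on edges are nonpositive. The optimal value is then at most $\gamma_r\,\alpha(G)$, where the best constants under this assumption satisfy $\gamma_1=\gamma_2=1$, $\gamma_3\le 64/53$ and $\gamma_r=(\sqrt\pi/e+O(1/r))\,2^{r/2}/\sqrt r$. The upper bounds apply to the original equality constraints, for which we do not prove optimality. We also give an unconstrained rank-two formulation of $\alpha(G)$. Finally, we show that the equality-constrained rank-three problem is exact on all induced subgraphs of $G$ if and only if $G$ has no odd hole.

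**Key words.** maximum stable set – Lovász theta number – low-rank semidefinite program – randomized rounding – isodiametric inequality

## 1. Introduction

Consider a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$. A subset of $V$ is stable if it contains no edge, and $\alpha(G)$ denotes the largest size of such a subset. Computing $\alpha(G)$ is NP-hard. Lovász [11] bounded it from above by the value $\vartheta(G)$ of the semidefinite program (SDP)
$$\max\{\mathbf 1^TX\mathbf 1:\ \operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall\,(i,j)\in E,\ X\succeq0\},\tag{1}$$
where $\mathbf 1$ is the vector of all ones.

A positive semidefinite matrix of rank at most $r$ is the Gram matrix of vectors $z^1,\dots,z^n\in\Re^r$. With $f(z)\equiv\|\sum_i z^i\|^2$, the rank-$r$ restriction of (1) is therefore
$$\alpha_r(G)\equiv\max\Big\{f(z):\ \sum_i\|z^i\|^2=1,\ \ z^i\cdot z^j=0\ \ \forall\,(i,j)\in E\Big\}.\tag{2}$$
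The main theorem of Burer, Monteiro and Zhang [3] states that $\alpha_1(G)=\alpha_2(G)=\alpha(G)$. Their proof turns every feasible point into a stable set of size at least $f(z)$. They note that equality fails in rank three for the pentagon, although it persists for special classes such as perfect graphs.

Higher ranks have since been studied as a means of certifying the dimension of a quantum system; see Ray et al. [13]. Rank restrictions of a related SDP, the one for the vector chromatic number, are considered by Coutinho, Spier and Zhang [6]. The orthogonality graphs of Frankl and Wilson [8] show that $\alpha_r(G)/\alpha(G)$ can be exponential in $r$.

The best general upper bound that we can extract from earlier work comes from keeping the vectors that lie in two opposite, uniformly random caps of radius $\pi/4$. (Simmons [14] uses this kind of averaging over the complex numbers.) It bounds the ratio by $2+\sqrt2$ for $r=3$, and by a quantity of order $\sqrt r\,2^{r/2}$ in general. By the recent proof of the double-cap conjecture by Ibiapina et al. [9], no measurable set free of orthogonal pairs has larger measure than these two caps.

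How large a stable set does a feasible point of rank $r$ guarantee, and how much of the edge constraints is needed? We study these questions for the weaker problem
$$\alpha_r^+(G)\equiv\max\Big\{f(z):\ \sum_i\|z^i\|^2=1,\ \ z^i\cdot z^j\le0\ \ \forall\,(i,j)\in E\Big\},\tag{3}$$
which is the rank-$r$ restriction of Szegedy's variant [15] of (1). Clearly $\alpha(G)\le\alpha_r(G)\le\alpha_r^+(G)$. Define
$$\gamma_r\equiv\sup_G\ \alpha_r^+(G)/\alpha(G).$$
Our main result, Theorem 2, shows that: (i) $\gamma_1=\gamma_2=1$, which contains the equalities of [3]; (ii) $1.138<\gamma_3<1.208$; and (iii) $\gamma_r\sqrt r\,2^{-r/2}$ lies between $1/2$ and $\sqrt{2/3}$ for every $r$ and converges to $\sqrt\pi/e$. For problem (2), this improves the bound above by a factor of order $r$. For problem (3), it is optimal including the leading constant.

The remaining sections are arranged as follows. Section 2 treats rank two and removes the constraints altogether. Section 3 proves the main result. Section 4 examines the graphs for which (2) stays exact beyond rank two, and Section 5 contains closing remarks. An estimate for spherical caps is proved in Appendix A.

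## 2. The rank-two problem

In this section we bound $f(z)$ for arbitrary vectors in the plane, feasible or not. We write $s_+\equiv\max(s,0)$, and sums over $E$ count each edge once. We will use the Motzkin–Straus theorem [12] in the form
$$\Big(\sum_i x_i\Big)^2\le\alpha(G)\Big(\sum_i x_i^2+2\sum_{(i,j)\in E}x_ix_j\Big)\qquad\forall\,x\ge0.\tag{4}$$

For $\theta\in(-\pi/2,\pi/2)$, let $I_\theta\equiv(0,\cos^2\theta)$ if $\theta\ge0$ and $I_\theta\equiv(\sin^2\theta,1)$ if $\theta<0$. (This threshold construction resembles Bell's hidden-variable model of a qubit [1].) Let $h_\theta$ be the function on $(0,1)$ equal to $1/\cos\theta$ on $I_\theta$ and to zero elsewhere.

**Lemma 1.** *Let $\theta,\theta'\in(-\pi/2,\pi/2)$ and $\kappa\equiv(\cos(\theta-\theta'))_+$. Then*
$$\int_0^1h_\theta=\cos\theta,\qquad\int_0^1h_\theta^2=1,\qquad\int_0^1h_\theta h_{\theta'}\le\frac{2\kappa}{1+\kappa}.$$

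*Proof.* The two equalities hold because $I_\theta$ has length $\cos^2\theta$. For the inequality, put $a=|\theta|$ and $b=|\theta'|$.

Suppose first that the angles are both nonnegative or both negative, say with $a\le b$. The intervals are nested, so the integral equals $\cos b/\cos a$. Since $\cos b\le\cos a\cos(b-a)$, it is at most $\kappa\le2\kappa/(1+\kappa)$.

In the remaining case, let $\rho\equiv\cos(a-b)\in(0,1]$. The intervals overlap in length $(\cos^2a-\sin^2b)_+=\kappa\rho$, which settles the case $\kappa=0$. If $\kappa>0$, then $\cos a\cos b=(\kappa+\rho)/2$, and the integral equals $2\kappa\rho/(\kappa+\rho)\le2\kappa/(1+\kappa)$. □

**Theorem 1.** *Let $z^1,\dots,z^n\in\Re^2$ be arbitrary. Let $\kappa_{ij}$ be the positive part of the cosine of the angle between $z^i$ and $z^j$, with $\kappa_{ij}=0$ if either vector vanishes. Then*
$$f(z)\le\alpha(G)\Big(\sum_i\|z^i\|^2+4\sum_{(i,j)\in E}\frac{(z^i\cdot z^j)_+}{1+\kappa_{ij}}\Big).\tag{5}$$
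*Consequently $\alpha_2^+(G)=\alpha(G)$, and*
$$\alpha(G)=\max_{0\ne z\in\Re^{2n}}\ \frac{f(z)}{\sum_i\|z^i\|^2+4\sum_{(i,j)\in E}(z^i\cdot z^j)_+}.\tag{6}$$

*Proof.* We may assume $f(z)>0$. Let $c$ be the unit vector in the direction of $\sum_iz^i$. If $c\cdot z^i>0$, let $\theta_i$ be the signed angle from $c$ to $z^i$ and set $x_i\equiv\|z^i\|h_{\theta_i}$. Otherwise, let $x_i$ be the zero function. Then $\int_0^1x_i=(c\cdot z^i)_+$, and the Cauchy–Schwarz inequality gives
$$f(z)\le\Big(\int_0^1\sum_ix_i\Big)^2\le\int_0^1\Big(\sum_ix_i\Big)^2.$$
Apply (4) at each point of $(0,1)$ and integrate using Lemma 1. This proves (5), which bounds both $\alpha_2^+(G)$ and the quotient in (6) by $\alpha(G)$. Both bounds are attained by placing one vector of length $\alpha(G)^{-1/2}$ on all vertices of a maximum stable set, and zero elsewhere. □

When the $z^i$ are nonnegative multiples of one vector, (5) is the inequality (4). When $z$ is feasible for (2), it is the bound of [3].

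## 3. The rank-$r$ problem

We bound $\gamma_r$ from above by rounding, and from below by graphs drawn on spheres. Both directions use the following form of an argument of Lovász [11]; compare [13, Lemma 3.5].

**Lemma 2.** *The following statements hold:*

*a) if $\sum_i\|z^i\|^2=1$, then there is a unit vector $c$ such that $f(z)\le\sum_{i\in B}(c\cdot u^i)^2$, where $B\equiv\{i:c\cdot z^i>0\}$ and $u^i\equiv z^i/\|z^i\|$;*

*b) if $c,u^1,\dots,u^n$ are unit vectors and $T\equiv\sum_i(c\cdot u^i)_+^2>0$, then the vectors $z^i\equiv(c\cdot u^i)_+u^i/\sqrt T$ satisfy $\sum_i\|z^i\|^2=1$ and $f(z)\ge T$.*

*Proof.* (a): Choose $c$ with $c\cdot\sum_iz^i=\sqrt{f(z)}$. Then $\sqrt{f(z)}\le\sum_{i\in B}\|z^i\|(c\cdot u^i)$, and the Cauchy–Schwarz inequality applies.

(b): The normalization is immediate, and $c\cdot\sum_iz^i=\sqrt T$. □

For $d\ge3$, a coordinate of a uniformly random unit vector in $\Re^d$ has density
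$$k_d(1-s^2)^{(d-3)/2}\ \text{ on }[-1,1],\qquad k_d\equiv\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$
Let $A_d(\varphi)$ be the fraction of the unit sphere of $\Re^d$ covered by a cap of angular radius $\varphi$, and put
$$L_r\equiv\frac{\sqrt\pi}{e}\,\frac{2^{r/2}}{\sqrt r},\qquad b_r\equiv\frac1{2rA_r(\pi/4)}.$$
The proof of the next lemma is deferred to Appendix A.

**Lemma 3.** *The following statements hold:*

*a) $b_r\ge\frac12\,2^{r/2}/\sqrt r$ for $r\ge3$, and $L_r/b_r\to2\sqrt2/e$ as $r\to\infty$;*

*b) there is a constant $C\ge1$ such that, for all large $r$ and all $|x|\le2\log r$,*
$$L_r\,A_{r-1}\Big(\frac\pi4+\frac xr\Big)=\frac2r\,e^{x-1+\Delta},\qquad\text{where }|\Delta|\le\frac{C(1+x^2)}r.$$

### 3.1. Extracting stable sets from feasible points

Call a set of unit vectors *acute* if any two of its members have a positive inner product.

**Lemma 4.** *Suppose that, for every unit vector $c\in\Re^r$, there is a random acute set $K$ such that*
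$$\Pr(u\in K)\ge(c\cdot u)^2/\gamma\quad\text{for all unit vectors $u$ with }c\cdot u>0.\tag{7}$$
*Then $\gamma_r\le\gamma$.*

*Proof.* Let $z$ be feasible for (3), and take $c$, $B$ and $u^i$ from Lemma 2(a). The set $\{i\in B:u^i\in K\}$ is stable, because adjacent vertices have a nonpositive inner product. Its expected size is at least $f(z)/\gamma$. □

Our first choice of $K$ is a random cap, in the tradition of Karger, Motwani and Sudan [10], but with its center biased toward $c$.

**Proposition 1.** *For every $r\ge3$, we have $\gamma_r\le\sqrt{2/3}\;2^{r/2}/\sqrt r$. Moreover, $\gamma_3\le64/53$.*

*Proof.* Let $p$ be a positive odd integer, and draw a unit vector $g$ with density proportional to $(c\cdot g)_+^p$. The set $K\equiv\{u:u\cdot g>1/\sqrt2\}$ is an open cap of radius $\pi/4$, so it is acute.

Fix $u$ with $t\equiv c\cdot u>0$, and let $\sigma$ be the uniform probability measure on the sphere. Since $p$ is odd,
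$$\Pr(u\in K)\ge\frac{\int_{u\cdot g>1/\sqrt2}(c\cdot g)^p\,d\sigma(g)}{\int(c\cdot g)_+^p\,d\sigma(g)}.\tag{8}$$
Under $\sigma$, and conditionally on $s=u\cdot g$, we have
$$c\cdot g=st+\sqrt{(1-s^2)(1-t^2)}\;\xi,$$
where $\xi$ is a coordinate of a uniform unit vector in $\Re^{r-1}$. The odd moments of $\xi$ vanish, and $\mathbb E\xi^2=1/(r-1)$.

Take $p=3$. The denominator of (8) is $2k_r/(r^2-1)$. The numerator is $k_r$ times
$$t^3\int_{1/\sqrt2}^1s^3(1-s^2)^{\frac{r-3}2}ds+\frac{3t(1-t^2)}{r-1}\int_{1/\sqrt2}^1s(1-s^2)^{\frac{r-1}2}ds=\frac{(r+3)t^3+3t(1-t^2)}{2^{(r+1)/2}(r^2-1)}.$$
Hence
$$\Pr(u\in K)\ge\frac{rt^3+3t}{2^{(r+3)/2}}\ge\frac{\sqrt{3r}}{2^{(r+1)/2}}\,t^2,$$
and Lemma 4 gives the first claim.

For $r=3$, take $p=5$. Now $\mathbb E\xi^2=1/2$ and $\mathbb E\xi^4=3/8$, so the right-hand side of (8) equals
$$6\Big(\frac7{48}t^5+\frac5{24}t^3(1-t^2)+\frac5{128}t(1-t^2)^2\Big)=\frac{15t+50t^3-9t^5}{64}.$$
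To see that this is at least $53t^2/64$ on $[0,1]$, write
$$15-53t+50t^2-9t^4=9(t-0.6)^2(1-t)(t+2.2)+(20.48\,t^2-25.352\,t+7.872).$$
The decimals are exact. The first term is nonnegative on $[0,1]$, and the quadratic is positive because its discriminant is negative. Lemma 4 gives the second claim. □

To reach the optimal leading constant we use a different set. We cut the sphere into latitudes around $c$, and on each latitude we take a cap whose measure is exactly what (7) demands. The work lies in showing that the union of these caps is acute.

**Proposition 2.** *There is a constant $M$ such that $\gamma_r\le e^{M/r}L_r$ for all large $r$.*

*Proof.* With $C$ as in Lemma 3(b), define
$$M\equiv\max_{x\ge0}\big(C(1+x^2)-e^x/4\big)>0,\qquad\gamma\equiv e^{M/r}L_r.$$
For large $r$, Lemma 3(b) gives $\gamma A_{r-1}(\pi/4+2(\log r)/r)>1$. Hence, for each $t\in(0,1]$, the equation
$$\gamma\,A_{r-1}(\varphi(t))=t^2\tag{9}$$
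has a unique solution $\varphi(t)=\pi/4+x(t)/r$, and $x(t)<2\log r$.

Write each unit vector $u$ with $t=c\cdot u>0$ as $u=tc+\sqrt{1-t^2}\,v$, where $v$ is a unit vector in $c^\perp$. For $u=c$, fix $v$ arbitrarily. Draw a uniform unit vector $g\in c^\perp$, and let $K$ consist of those $u$ for which the angle between $v$ and $g$ is less than $\varphi(t)$. By (9), condition (7) holds with equality.

It remains to show that $K$ is acute. Let $u,u'\in K$ have parameters $t,v,x$ and $t',v',x'$, and put $y\equiv(x+x')/r$. The angle between $v$ and $v'$ is less than $\pi/2+y$. If $y\le0$, then $u\cdot u'\ge tt'>0$.

Assume now that $y>0$ and, by symmetry, that $x\ge x'$. Then $|x'|\le x<2\log r$, so Lemma 3(b) applies to both $x$ and $x'$. Also $v\cdot v'\ge-\sin y$, which gives
$$u\cdot u'\ge tt'-\sqrt{1-t^2}\,\sin y.\tag{10}$$
Let $q\equiv\exp(-e^x/(4r))$. By (9), Lemma 3(b), the inequality $e^{s-1}\ge s$ and the choice of $M$,
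$$tt'\ge\frac2r\,e^{(x+x')/2-1}\exp\Big(\frac{M-C(1+x^2)}r\Big)\ge yq.$$
Since $2/e>1/2$, the same lemma gives $t^2\ge e^x/(2r)$ for large $r$. Therefore
$$\sqrt{1-t^2}\le e^{-t^2/2}\le q.$$
Substituting both estimates in (10), we obtain $u\cdot u'\ge q(y-\sin y)>0$. Thus $K$ is acute, and Lemma 4 completes the proof. □

### 3.2. Graphs with a large gap

We need two known facts about the unit sphere of $\Re^d$, $d\ge3$, with the angular metric. The first is Schmidt's isodiametric inequality (see [2]): a measurable set of diameter at most $2\varphi<\pi$ has normalized measure at most $A_d(\varphi)$. The second is that the sphere can be partitioned into finitely many cells of equal measure and arbitrarily small diameter. Feige and Schechtman [7] use such partitions to build gap instances for Max-Cut, and we follow their method.

**Lemma 5.** *Let $d\ge3$, $0<\varphi<\pi/2$ and $\eta>0$. There are unit vectors $v^1,\dots,v^n\in\Re^d$ such that the graph $G$ joining the pairs at angle at least $2\varphi$ satisfies $\alpha(G)\le(A_d(\varphi)+\eta)\,n$.*

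*Proof.* Partition the sphere into $n$ cells of equal measure and diameter at most $\varepsilon<\pi/2-\varphi$, and pick $v^i$ in the $i$-th cell. The union of the cells of a stable set has diameter at most $2\varphi+2\varepsilon$. Hence $\alpha(G)/n\le A_d(\varphi+\varepsilon)$, and it suffices to take $\varepsilon$ small. □

**Proposition 3.** *We have $\gamma_r\ge b_r$ for every $r\ge3$, and $\gamma_r\ge(1-O(1/r))L_r$ as $r\to\infty$.*

*Proof.* Apply Lemma 5 with $d=r$ and $\varphi=\pi/4$, so that $v^i\cdot v^j\le0$ on edges. As $c$ ranges over the $2r$ signed coordinate vectors, the average of $\sum_i(c\cdot v^i)_+^2$ is $n/(2r)$. Lemma 2(b) gives $\alpha_r^+(G)\ge n/(2r)$, and letting $\eta\to0$ proves the first claim.

For the second claim, apply Lemma 5 with $d=r-1$ and $\varphi=\pi/4+1/r$. Put $\delta\equiv-\cos2\varphi=\sin(2/r)$, and define
$$u^i\equiv\frac{(\sqrt\delta,\ v^i)}{\sqrt{1+\delta}}\in\Re^r,\qquad c\equiv(1,0,\dots,0).$$
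On edges we have $v^i\cdot v^j\le-\delta$, and so $u^i\cdot u^j\le0$. Lemma 2(b) gives $\alpha_r^+(G)\ge n\delta/(1+\delta)$. Letting $\eta\to0$ and using Lemma 3(b) with $x=1$, we find
$$\gamma_r\ge\frac{\delta}{(1+\delta)A_{r-1}(\varphi)}=(1+O(1/r))\,L_r.\qquad\square$$

The main result now follows by combining the bounds.

**Theorem 2.** *For every graph $G$ and every $r\ge1$,*
$$\alpha(G)\le\alpha_r(G)\le\alpha_r^+(G)\le\gamma_r\,\alpha(G).$$
*The best constant $\gamma_r$ in the last inequality satisfies:*

*a) $\gamma_1=\gamma_2=1$;*

*b) $(2+\sqrt2)/3\le\gamma_3\le64/53$;*

*c) $\dfrac12\,\dfrac{2^{r/2}}{\sqrt r}\le\gamma_r\le\sqrt{\dfrac23}\,\dfrac{2^{r/2}}{\sqrt r}$ for every $r\ge1$;*

*d) $\gamma_r=\Big(\dfrac{\sqrt\pi}e+O(1/r)\Big)\dfrac{2^{r/2}}{\sqrt r}$ as $r\to\infty$.*

*Proof.* Statement (a) follows from Theorem 1. Statement (b) follows from Propositions 1 and 3, since $A_3(\pi/4)=(1-1/\sqrt2)/2$. For $r\ge3$, statement (c) follows from the same propositions and Lemma 3(a); for $r\le2$, it follows from (a). Propositions 2 and 3 give (d). □

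### 3.3. How much do the equality constraints help?

The examples in Proposition 3 use obtuse angles, so they give no lower bound for problem (2). Methods such as the augmented Lagrangian algorithm of [3], however, satisfy the equality constraints only approximately. For such points we obtain almost the same lower bound.

We rely here, and nowhere else, on the double-cap theorem [9]: for $r\ge3$, a measurable set of unit vectors in $\Re^r$ with no orthogonal pair has normalized measure at most $2A_r(\pi/4)$.

**Proposition 4.** *Let $r\ge3$ and $0<\varepsilon<1$. There are a graph $G$ and vectors $z^i\in\Re^r$ with $\sum_i\|z^i\|^2=1$ such that $|z^i\cdot z^j|\le\varepsilon\|z^i\|\|z^j\|$ on every edge and $f(z)\ge b_r\,\alpha(G)$.*

*Proof.* Partition the sphere into $n$ cells of equal measure and diameter at most $\varepsilon/2$. Pick $u^i$ in the $i$-th cell, and join $i$ and $j$ when $|u^i\cdot u^j|\le\varepsilon$. Two orthogonal unit vectors lie in distinct cells that are joined by an edge. The union of the cells of a stable set therefore contains no orthogonal pair, and so $\alpha(G)\le2A_r(\pi/4)\,n$.

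Some coordinate vector $c$ satisfies $\sum_i(c\cdot u^i)^2\ge n/r$. Change the signs of the $u^i$ so that $c\cdot u^i\ge0$, and apply Lemma 2(b). □

By Lemma 3(a) and Theorem 2(d), $\gamma_r/b_r\to2\sqrt2/e<1.041$. Thus, for large $r$, a bound for (2) that tolerates some positive angular error can improve on Theorem 2 by a factor of at most $1.041$.

## 4. Graphs on which higher ranks are exact

We now return to the remark in [3] that (2) may be exact in higher ranks for special graphs. An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is the complement of such a cycle. A graph with neither as an induced subgraph is perfect [5], and hence satisfies $\vartheta=\alpha$ [11]. The examples in part (b) below are classical; see Lovász [11] and Cabello et al. [4], who also study the dimensions that odd antiholes require.

**Theorem 3.** *Let $r\ge3$, and call $G$ $r$-exact if $\alpha_r(H)=\alpha(H)$ for every nonempty induced subgraph $H$ of $G$. The following statements hold:*

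*a) if $G$ has no odd hole, and no odd antihole on at most $2r-1$ vertices, then $G$ is $r$-exact;*

*b) if $G$ has an odd hole, or an odd antihole on at most $r+2$ vertices, then $G$ is not $r$-exact;*

*c) $G$ is $3$-exact if and only if it has no odd hole.*

*Proof.* (a): Let $z$ be feasible for (2) on $H$, and let $H'$ be induced by the vertices with $z^i\ne0$. Suppose that $H'$ has an odd antihole on $2k+1$ vertices, labeled cyclically so that consecutive vertices are nonadjacent. By hypothesis, $k\ge r$.

The set $\{1,3,\dots,2k-3\}$ forms a clique of size $k$ with either of the vertices $2k-1$ and $2k$. The vectors of a clique are nonzero and pairwise orthogonal, so $k=r$ and $z^{2k-1}$ is parallel to $z^{2k}$. Shifting the labels shows that all vectors of the antihole are parallel. This is impossible, since the antihole has an edge. Hence $H'$ is perfect, and $f(z)\le\vartheta(H')=\alpha(H')\le\alpha(H)$.

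(b): Let $m\ge5$ be odd, and put $\rho\equiv\cos(\pi/m)$ and $\psi\equiv\pi-\pi/m$. On a hole of length $m$, the unit vectors
$$u^j\equiv(\sqrt\rho,\ \cos j\psi,\ \sin j\psi)/\sqrt{1+\rho}$$
are orthogonal along the edges. Lemma 2(b) gives $\alpha_3\ge m\rho/(1+\rho)$. This exceeds the stability number $(m-1)/2$, because $\rho\ge1-\pi^2/(2m^2)>(m-1)/(m+1)$.

For the antihole, let $W$ be the adjacency matrix of the complementary cycle. Its least eigenvalue is $-2\rho$, with multiplicity two. Thus $X=(I+W/(2\rho))/m$ is feasible for (1) and has rank $m-2$. Its objective value $1+1/\rho$ exceeds the stability number $2$.

(c): Take $r=3$ in (a) and (b), and note that the antihole on five vertices is also a hole. □

## 5. Final remarks

The rank-two theorem of [3] is the first case of a bound that holds at every rank and needs only a sign condition on the edges. The proofs of the upper bounds in Section 3 are constructive, each using a single random direction. Since (7) holds vertex by vertex, these bounds carry over to nonnegative weights $w_i$, with objective $\|\sum_i\sqrt{w_i}\,z^i\|^2$ and the weighted stability number in place of $\alpha(G)$.

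Several points are not settled here. We have not found the exact value of $\gamma_r$ for any fixed $r\ge3$, and we have proved the constant $\sqrt\pi/e$ optimal for (3) but not for (2). For $r\ge4$, the antihole conditions in parts (a) and (b) of Theorem 3 do not meet. Finally, a single edge carrying two equal vectors shows that the coefficient $4$ in (6) cannot be lowered below $2$, and we do not know whether $2$ suffices.

## A. Proof of Lemma 3

We have $A_d(\varphi)=k_d\int_0^\varphi\sin^{d-2}\theta\,d\theta$, and Stirling's formula gives $k_d=\sqrt{d/(2\pi)}\,(1+O(1/d))$. Differentiation verifies that, for $0<\varphi<\pi/2$,
$$\frac{\sin^{d-1}\varphi}{\cos\varphi}=\int_0^\varphi\big(d-1+\tan^2\theta\big)\sin^{d-2}\theta\,d\theta.$$
Since $\tan^2\theta\le3$ on $[0,\pi/3]$, it follows that
$$A_d(\varphi)=\frac{\sin^{d-1}\varphi}{\sqrt{2\pi d}\,\cos\varphi}\,\big(1+O(1/d)\big)\tag{11}$$
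uniformly for $0<\varphi\le\pi/3$.

(a): The log-convexity of $\Gamma$ gives $k_r\le\sqrt{(r-1)/(2\pi)}$. Hence
$$A_r(\pi/4)\le k_r\int_{1/\sqrt2}^1\sqrt2\,s\,(1-s^2)^{(r-3)/2}ds=\frac{2k_r}{r-1}\,2^{-r/2}\le\sqrt{\frac2{\pi(r-1)}}\;2^{-r/2}.$$
Therefore $b_r\sqrt r\,2^{-r/2}\ge\sqrt{\pi(r-1)/(8r)}$, which exceeds $1/2$ for $r\ge3$. By (11), $b_r\sqrt r\,2^{-r/2}\to\sqrt{\pi/8}$, and so $L_r/b_r\to2\sqrt2/e$.

(b): Let $\varphi=\pi/4+x/r$ with $|x|\le2\log r$. Taylor's theorem gives
$$\sin^r\varphi=2^{-r/2}\exp\big(x+O(x^2/r)\big),\qquad\sin^2\varphi\,\cos\varphi=2^{-3/2}\exp\big(O(|x|/r)\big).$$
Substituting in (11) with $d=r-1$, we obtain
$$A_{r-1}(\varphi)=\frac{2\cdot2^{-r/2}}{\sqrt{\pi r}}\,\exp\Big(x+O\Big(\frac{1+x^2}r\Big)\Big).$$
Multiplying by $L_r$ proves the claim. □
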